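\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\GG{\mathbb{G}}
\def\HH{\mathbb{H}}
\def\F{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\e{\epsilon}
\def\D{\Delta}
\def\th{\theta}
\def\vt{\vartheta}
\def\la{\lambda}
\def\I{\mathbf{1}}
\def\df{\mathrm{d}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\bP{\overline{\mathbb{P}}}

\title{Exact minimax drift estimation for stochastic differential equations with gamma-type L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d$-dimensional stochastic differential equation with a $p$-dimensional drift parameter is observed at $n$ equidistant times in $[0,1]$. The noise has size $\e$, fixed or vanishing. It is a driftless pure-jump L\'evy process whose L\'evy tail diverges slowly at the origin, as for gamma and variance gamma processes. Under smoothness, identifiability and general-position conditions on the coefficients, and regularity conditions on the L\'evy density, we determine the exact local asymptotic minimax distribution of the size of the estimation error. For gamma and variance gamma noise the optimal error is $\e(\Gamma_n/n)^{n/\beta}$, where $\beta$ measures the activity of the small jumps and $\Gamma_n$ converges in law to a mixture of two gamma distributions. Least squares with successive deletion of increments, which uses no knowledge of the noise, has a limit law of this form. It is exactly minimax if $d$ does not divide $p$, or if $d=1$ and the small jumps are asymptotically symmetric. In the other cases the bound is approached by letting the last deletion depend on the noise model. No locally uniformly asymptotically normal estimator reaches this accuracy.
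\end{abstract}

\section{Introduction}

On a stochastic basis $(\Omega,\F,(\F_t)_{t\ge0},\P)$, consider the $\R^d$-valued solution of
\begin{equation}\label{model}
X_t=x_0+\int_0^t b(X_s,\th)\,\df s+\e\int_0^t c(X_{s-})\,\df Q_s,\qquad t\in[0,1].
\end{equation}
The parameter ranges over the closure $\Theta$ of a bounded, open, convex subset of $\R^p$. The noise $Q$ is a L\'evy process equal to the sum of its jumps, with L\'evy measure $\nu$ and tail
\[
\la(r):=\nu(|z|>r).
\]
The function $b$ is known, while $c$, $\e$ and $\nu$ may be unknown. The data are $X_{t_k}$, $0\le k\le n$, where $t_k=k\D$ and $\D=1/n$. We let $n\to\infty$ and $\e=\e_n\to\e_*\in[0,1]$, with $\e_n\in(0,1]$. This covers both small and fixed noise, and no relation between $n$ and $\e$ is imposed.

For small L\'evy noise, Long, Shimizu and Sun \cite{lss} show that the least squares estimator (LSE) has error of order $\e$. Better rates are known for locally $\alpha$-stable noise with $0<\alpha<2$. For fixed $\e$ the error is then of order $n^{1/2-1/\alpha}$, with a mixed normal limit; see Cl\'ement and Gloter \cite{cg} and Masuda \cite{mas}. Kulyk and Masuda \cite{km} attain this rate without knowing $\alpha$, by least absolute deviations. These results exclude the gamma and variance gamma processes, which have no nondegenerate small-time limit under linear scaling. In Kawai's high-frequency likelihood theory for the variance gamma process \cite{kaw}, the location parameter is assumed known.

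Our starting point is the threshold estimator of Shimizu \cite{shi}. He discards large increments before applying least squares, and finds in simulations that the estimator becomes more stable and looks normal. His explanation for infinite activity noise assumes that all jumps are observed, and uses a jump cutoff $r$ for which $\la(r)/(n\log n)$ tends to a limit $c_0\in(0,1)$. Such a cutoff retains only $n^{1-c_0+o(1)}$ increments. This raises three questions: how many increments should be kept, what accuracy results, and whether normality is compatible with that accuracy.

We answer them, from discrete data alone, when $\la$ diverges slowly. The optimum lies at the endpoint $c_0=1$. In general position, only
\[
q:=\lceil p/d\rceil
\]
increments should be kept. The difficulty is to find them, since their noise is far smaller than their drift.

Let $\phi(x,\th)$ be the value at time $\D$ of the solution of $\dot y=b(y,\th)$, $y(0)=x$. For $S\subset\{1,\dots,n\}$ put
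\[
\chi_k(\th):=X_{t_k}-\phi(X_{t_{k-1}},\th),\qquad \Phi_S(\th):=\sum_{k\in S}|\chi_k(\th)|^2 .
\]
Let $\wh\th_S$ be a measurable minimizer of $\Phi_S$, and let $\Phi(S)$ be the minimum value. Starting from $S_n=\{1,\dots,n\}$, delete one increment at a time:
\begin{equation}\label{alg}
S_{m-1}:=S_m\setminus\{k\},\quad\text{where $k\in S_m$ minimizes }\Phi(S_m\setminus\{k\}).
\end{equation}
Ties are resolved by deleting the largest index. Set $\wh\th^{(m)}:=\wh\th_{S_m}$ and $n':=\lceil n/2\rceil$. The minimization in $\th$ is over $\Theta$ when $|S|\ge n'$, and over
\[
\wh\Theta:=\{\th\in\Theta:|\th-\wh\th^{(n')}|\le 1/n\}
\]
when $|S|<n'$. This restriction excludes distant solutions once few equations remain.

As an illustration, let $d=1$ and let $Q$ be a variance gamma process with $\la(r)=\beta\log(1/r)+O(1)$. Under A1--A3 below, we prove that
\[
n\left(\frac{|\wh\th^{(p)}-\th|}{\e}\right)^{\beta/n}\ \stackrel{\mathcal D}{\longrightarrow}\ \frac1{p+1}\,\mathrm{Gamma}(p,1)+\frac p{p+1}\,\mathrm{Gamma}(p+1,1),
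\]
where the right side is a mixture of distributions. Thus the error is $\e\,n^{-n/\beta}e^{O_p(n)}$. We also prove that no estimator improves this distribution function at any point in the local minimax sense, even if $c$, $\e$ and $\nu$ are known. Theorem \ref{thm3} gives the corresponding exact bound in every dimension and for asymmetric noise.

Fast rates caused by singular densities are classical. For independent observations from a fixed density with a pole $|x|^{a-1}$, the location error is of order $n^{-1/a}$; see Ibragimov and Has'minskii \cite[Chapter VI]{ih}, and also Podg\'orski and Wallin \cite{pw}. The formal substitution $a=\beta/n$ suggests our rate, but those results concern fixed $a$. For gamma-driven Ornstein--Uhlenbeck processes, Brockwell, Davis and Yang \cite{bdy} use positivity of the noise to obtain a polynomial rate whose exponent grows as the sampling step shrinks. Recent results on adaptive location estimation \cite{cv,wg} concern independent symmetric errors under shape constraints, and are sharp up to constant or logarithmic factors. To our knowledge, neither the minimax rate nor the optimal limit law was known in the present setting.

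Several of our tools have earlier sources. Trimmed least squares goes back to Rousseeuw \cite{rou}, iterated trimming is studied in \cite{yl}, and the noiseless flow is used as a regressor in \cite{km}. Domination of a sum by its largest term under slow variation is due to Darling \cite{dar}. Power normalizations for subordinators at small times appear in \cite{bls}. Our lower bounds vary jump sizes, an idea from Bismut's calculus \cite{bis}.

Section \ref{sec:main} states the theorems and gives examples. Section \ref{sec:normal} returns to the question of asymptotic normality. The theorems are proved in Section \ref{sec:proof}.

\section{Main results}\label{sec:main}

\subsection{Notation and assumptions}

Fix an interior point $\th_0$ of $\Theta$. The notation is as follows.
\begin{itemize}
\item $\Theta_n:=\{\th:|\th-\th_0|\le1/n\}$, and $X^*$ solves \eqref{model} with $(\th,\e)=(\th_0,\e_*)$.
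\item $G(x):=\nabla_\th b(x,\th_0)\in\R^{d\times p}$ and $H(x):=c(x)^{-1}G(x)$.
\item $\tau_0,\tau_1,\dots$ are independent uniform variables on $[0,1]$, independent of $X^*$.
\item $F_n(r):=e^{-\la(r)/n}$. For $0<u<n$,
\[
r_n(u):=\inf\{r>0:nF_n(r)\ge u\},\qquad \delta_n(u):=n\e\,r_n(u).
\]
Under Q1 below, $\la(r_n(u))=n\log(n/u)$. On average, $u$ sampling intervals contain no jump larger than $r_n(u)$.
\item $N_u$ is a Poisson variable with mean $u$. For $\pi\in[0,1]$,
\[
\Pi_\pi(u):=\P(N_u>q)+\pi\,\P(N_u=q).
\]
This is the distribution function of the mixture of $\mathrm{Gamma}(q,1)$ and $\mathrm{Gamma}(q+1,1)$ with weights $\pi$ and $1-\pi$.
\end{itemize}
The best local probability of achieving accuracy $\delta_n(u)$ is
\[
\cM_n(u):=\sup_{\wt\th}\ \inf_{\th\in\Theta_n}\P_\th\big(|\wt\th-\th|\le\delta_n(u)\big).
\]
Here $\wt\th$ ranges over all estimators. They may be randomized and may depend on $c,\e,\nu,\th_0$ and $u$.

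The conditions on the coefficients are these.
\begin{description}
\item[A1] The functions $b$ and $c$ are of class $C^2$, the $d\times d$ matrix $c(x)$ is invertible for every $x$, and $\nabla_xb$ and $\nabla c$ are bounded.
\item[A2] Almost surely, $\int_0^1G(X_t^*)^\top G(X_t^*)\,\df t$ is positive definite, and
\[
\int_0^1|b(X_t^*,\th)-b(X_t^*,\th_0)|^2\,\df t>0\quad\text{for all }\th\in\Theta\setminus\{\th_0\}.
\]
\item[A3] For $1\le j\le q$, the $jd\times p$ matrix obtained by stacking $G(X^*_{\tau_1}),\dots,G(X^*_{\tau_j})$ has rank $\min(jd,p)$ almost surely.
\end{description}
The conditions on the noise are these.
\begin{description}
\item[Q1] We have $\la(0+)=\infty$. In polar coordinates $z=\rho\zeta$,
\[
\nu(\df z)=\kappa(\rho,\zeta)\,\rho^{-1}\df\rho\,\sigma(\df\zeta),\qquad \kappa(\rho,\zeta)\le\bar\kappa(\rho),
\]
where $\sigma$ is a probability measure on the unit sphere, $\bar\kappa$ is bounded on $[r,\infty)$ for every $r>0$, and
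\[
\bar\kappa(\rho)=o\big(\la(\rho)/\log\la(\rho)\big)\qquad(\rho\to0).
\]
\item[Q2] The measure $\nu$ has a Lebesgue density $f$. For every $R$ there is $C$ such that
\[
f(z')\ge\big(1-C|z'-z|/|z|\big)f(z)\quad\text{if }0<|z|\le R,\ |z'-z|\le|z|/2.
\]
\item[Q3] As $z\to0$, the density satisfies $f(z)=\ell(|z|)\{h(z)+o(|z|^{-d})\}$. Here $\ell>0$ is slowly varying at zero, and $h\not\equiv0$ is continuous on $\R^d\setminus\{0\}$ and positively homogeneous of degree $-d$.
\end{description}

\subsection{Asymptotic behavior of the estimators and minimax bounds}

The first theorem identifies the rate without the general-position condition A3.

\begin{thm}\label{thm1}
Assume A1, A2 and Q1. If $m=m_n\to\infty$ and $m\le n'$, then
\[
\inf_{\th\in\Theta_n}\P_\th\big(|\wh\th^{(m)}-\th|\le\delta_n(3m/2)\big)\to1 .
\]
If Q2 also holds, then $\limsup_n\cM_n(u)\le1-e^{-u}$ for every $u>0$.
\end{thm}

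\begin{thm}\label{thm2}
Assume A1--A3 and Q1, and also Q2 if $d\nmid p$. Put $\pi_0=1$ if $d\nmid p$, and $\pi_0=1/(q+1)$ if $d\mid p$. Then, for every $u>0$,
\[
\sup_{\th\in\Theta_n}\Big|\P_\th\big(|\wh\th^{(q)}-\th|\le\delta_n(u)\big)-\Pi_{\pi_0}(u)\Big|\to0 .
\]
\end{thm}

The optimal law has the same form, with a weight $\pi_*$ that we now define. If $d\nmid p$, put $\pi_*=1$.

Suppose that $p=qd$. Let $\HH$ be a stack of $d\times p$ matrices $H_0,\dots,H_q$. Let $\HH_{-l}$ be the square matrix obtained by omitting $H_l$, and suppose that $D_l:=|\det\HH_{-l}|>0$ for every $l$. For $y=(y_0,\dots,y_q)\in\R^{(q+1)d}$ define the leave-one-out residuals and weights
\begin{equation}\label{weights}
e_l(y):=y_l-H_l\HH_{-l}^{-1}y_{-l},\qquad
\omega_l(\HH,y):=\frac{h(e_l(y))/D_l}{\sum_{j=0}^qh(e_j(y))/D_j}.
\end{equation}
Whenever this formula is undefined, use equal weights. Write $\iota_la$ for the vector with $a$ in block $l$ and zero elsewhere. Now take $H_j=H(X^*_{\tau_j})$, and let $\zeta$ be an independent point of the unit sphere with density proportional to $h$. Put
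\[
\pi_*:=\E\Big[\max_{0\le l\le q}\omega_l(\HH,\iota_0\zeta)\Big].
\]

\begin{thm}\label{thm3}
Assume A1--A3, Q1 and Q2, and also Q3 if $d\mid p$. Then, for every $u>0$,
\[
\cM_n(u)\to\Pi_{\pi_*}(u).
\]
Moreover, $\pi_*=\pi_0$ if $d\nmid p$, or if $d=1$ and $h(1)=h(-1)$. In these cases $\wh\th^{(q)}$ attains the bound for all $u$ simultaneously.
\end{thm}

The weight has a simple meaning. The procedure finds the $q+1$ least noisy increments. When $p=qd$, any $q$ of them can be fitted exactly, and $\pi_*$ is the best probability of guessing which of the $q+1$ is the noisiest.

\subsection{Examples and remarks}

\subsubsection{Gamma, variance gamma and bilateral gamma noise}\label{sec:vg}

Let $d=1$ and
\[
f(z)=\beta_\pm e^{-\mu_\pm|z|}/|z|\quad(\pm z>0),\qquad \beta_\pm\ge0,\quad\mu_\pm>0,\quad\beta:=\beta_++\beta_->0 .
\]
Then Q1--Q3 hold and $\la(r)=\beta\log(1/r)+O(1)$ as $r\to0$. Hence
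\begin{equation}\label{vgrate}
\delta_n(u)\asymp n\e\,(u/n)^{n/\beta}.
\end{equation}
Under A1--A3, Theorem \ref{thm2} says that $n(|\wh\th^{(p)}-\th|/\e)^{\beta/n}$ has limit distribution function $\Pi_{1/(p+1)}$. For variance gamma noise $\beta_+=\beta_-$, so this law is optimal, also when $\mu_+\ne\mu_-$.

Known asymmetry can help. Take $b(x,\th)=\th_1+\th_2x$, $c\equiv1$ and $\beta_-=0$, and assume A3. By Lemma \ref{lem:weights} below, the weights are uniform on the indices with $e_l>0$. If $X^*_{\tau_0}$ lies between $X^*_{\tau_1}$ and $X^*_{\tau_2}$, there is one such index. Otherwise there are two. Thus $\pi_*=\frac13+\frac23\cdot\frac12=\frac23$, whereas $\pi_0=\frac13$.

\subsubsection{General position}

If $p\le d$, condition A3 says that $G(X_t^*)$ has rank $p$ for almost every $t$, almost surely. If $d=1$ and $\e_*=0$, it holds whenever $b(x_0,\th_0)\ne0$ and the components of $G$ are real analytic and linearly independent. Indeed, $X^*$ is then strictly monotone, and each nontrivial linear combination of those components has isolated zeros.

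\subsubsection{Scope}

The theorems require exact observations, the exact flow $\phi$, and noise with no Brownian part or unmodelled drift. The variance gamma component in the simulations of \cite{shi} has $\beta=10$, and for $n=1000$ the factor $n^{-n/\beta}$ is $10^{-300}$. For such noise alone, rounding and model error will limit practical accuracy long before randomness does.

\subsection{On the conditions for the noise}

Condition Q1 holds whenever $\la(0+)=\infty$ and $\kappa$ is bounded. This includes vectors with independent coordinates of the kind in Section \ref{sec:vg}, although these do not satisfy Q2 when $d\ge2$.

It also allows unbounded $\kappa$. Let $f(z)=|z|^{-d}\ell(|z|)$, where $\ell$ is smooth, positive and exponentially decreasing at infinity. Then Q1--Q3 hold if, near zero, $\ell(\rho)=(\log1/\rho)^a$ with $a\ge-1$, or $\ell(\rho)=\exp\{(\log1/\rho)^a\}$ with $0<a<1/2$.

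Under Q1, Lemma \ref{lem:noise}(i) gives
\begin{equation}\label{sep}
\delta_n(u')/\delta_n(u)\to0\qquad(0<u'<u).
\end{equation}
Consequently the limit in Theorem \ref{thm2} is unchanged when the error is multiplied by a positive constant. The growth restriction in Q1, in integrated form, is necessary for this invariance.

\begin{prop}
Let $\la$ be continuous with $\la(0+)=\infty$, and let $\Pi$ be strictly increasing. Suppose that for some random variables $W_n\ge0$, both $\P(W_n\le\delta_n(u))$ and $\P(2W_n\le\delta_n(u))$ tend to $\Pi(u)$ for every $u>0$. Then
\[
\la(r/2)-\la(r)=o\big(\la(r)/\log\la(r)\big)\qquad(r\to0).
\]
\end{prop}
\begin{proof}
For fixed $u<1$, the hypothesis forces $r_n(1)/2\ge r_n(u)$ for large $n$. Given small $r$, choose $n$ with $(n-1)\log(n-1)\le\la(r)<n\log n$. Then $r>r_n(1)$, so
\[
\la(r/2)-\la(r)\le n\log(1/u)+O(\log n).
\]
Since $n\sim\la(r)/\log\la(r)$, it remains to let $u\uparrow1$.
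\end{proof}

\section{Can an optimal estimator be asymptotically normal?}\label{sec:normal}

In the present setting it cannot, if the convergence is to hold locally uniformly. Tightness under a deterministic linear normalization already forces a slower rate.

\begin{cor}\label{cor}
Assume A1--A3, Q1 and Q2. Let an estimator $\wt\th$ and constants $s_n>0$ satisfy
\[
\lim_{C\to\infty}\limsup_n\sup_{\th\in\Theta_n}\P_\th(|\wt\th-\th|>Cs_n)=0 .
\]
Then $|\wh\th^{(q)}-\th|=o_p(s_n)$, uniformly on $\Theta_n$. For the noise of Section \ref{sec:vg}, this error is $o_p(e^{-An}s_n)$ for every $A>0$.
\end{cor}
\begin{proof}
Suppose that $s_n\le\delta_n(u)$ along a subsequence. By \eqref{sep}, for every $C$ we eventually have $Cs_n\le\delta_n(2u)$ on that subsequence. This contradicts $\limsup\cM_n(2u)\le1-e^{-2u}<1$. Hence, for every $u$, $s_n>\delta_n(u)$ for large $n$. Now apply Theorem \ref{thm2} with \eqref{sep}, or with \eqref{vgrate}.
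\end{proof}

The corollary does not decide whether the particular estimator of \cite{shi} is asymptotically normal at some slower rate.

Confidence sets are available without normality. Under the assumptions of Theorem \ref{thm2}, its proof gives $|\wh\th^{(q)}-\th|=O_p(n\Phi(S_{q+1})^{1/2})$. For any $C_n\to\infty$, the ball about $\wh\th^{(q)}$ with the observable radius $C_n\,n\,\Phi(S_{q+1})^{1/2}$ therefore contains $\th$ with probability tending to one.

\section{Proofs}\label{sec:proof}

\subsection{Preliminary lemmas}

Throughout, A1 and Q1 hold and $n$ is large. Uniform statements are proved along an arbitrary sequence of true values $\vt=\vt_n\in\Theta_n$. Write
\[
x_k:=X_{t_k},\qquad \xi_k:=\chi_k(\vt)/\e .
\]
The jumps of $Q$ are summable by Lemma \ref{lem:noise}(ii), so \eqref{model} is solved pathwise. Gronwall's inequality gives $\sup_t|X_t-X_t^*|\to0$ almost surely, uniformly in $\vt$.

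Let $Z_k$ be the jump of largest norm in $(t_{k-1},t_k]$, and put $J_k:=|Z_k|$. The $J_k$ are independent, with continuous distribution function $F_n$. Let $w_k$ record the time of $Z_k$ and all the other jumps of that interval, with times measured from $t_{k-1}$. For such a record $w$, let $J(w)$ and $V(w)$ be the maximum and the sum of the norms of those other jumps. Put
\[
V_k:=V(w_k),\qquad g_k:=J_k-J(w_k).
\]

The Mecke formula \cite[Chapter 4]{lp} states that a Poisson process $\mathcal P$ with intensity $\Lambda$ satisfies $\E\sum_{a\in\mathcal P}\varphi(a,\mathcal P\setminus\{a\})=\int\E\varphi(a,\mathcal P)\,\Lambda(\df a)$ for $\varphi\ge0$. It shows that $(Z_k,w_k)$ has law
\begin{equation}\label{mecke}
\I_{\{|z|>J(w)\}}\,\nu(\df z)\,\mu(\df w).
\end{equation}
Here $\mu$ is the product of Lebesgue measure on $(0,\D]$ and the law of the full jump configuration on $(0,\D]$. In particular, $\mu(J(w)\le r)=\D F_n(r)$.

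Summability of the jumps gives $\max_kV_k\to0$ almost surely. Choose $v_n\to0$ with $\P(\max_kV_k>v_n)\to0$, and put
\[
\cE:=\Big\{\max_k|x_k|\le R,\ \max_kJ_k\le R,\ \max_kV_k\le v_n\Big\}.
\]
Taking $R$ large makes $\liminf_n\P(\cE)$ arbitrarily close to one. Constants $C$, and those implicit in $O(\cdot)$, may depend on $R$ but not on $n$ or $\e$.

Let $Y(x,\th,w,z)$ be the solution of \eqref{model} at time $\D$, started from $x$ and driven by $w$ with the jump $z$ inserted at the recorded time.

\begin{lemma}\label{lem:flow}
Let $V=V(w)\le v_n$. Then $z\mapsto Y$ is a diffeomorphism of $\R^d$. For $|x|\le R$ its inverse is $(C/\e)$-Lipschitz, and
\begin{align}
\nabla_zY&=\e\{c(x)+O(\D+V)\},\label{Yz}\\
Y-\phi(x,\th)&=\e\{c(x)z+O(V+(\D+V)|z|)\}.\label{Y0}
\end{align}
If also $\e|z|\le2R$, then
\begin{equation}\label{Yth}
\nabla_\th Y=\D\{\nabla_\th b(x,\th)+O(\D+V+\e|z|)\},
\end{equation}
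and $\log|\det\nabla_zY|$ is $C$-Lipschitz in $(\th,\e z)$. Formula \eqref{Yth} also holds for $\phi$, with $V=0$ and $z=0$.
\end{lemma}
\begin{proof}
Let $\Psi_{s,t}$ be the flow driven by the other jumps in $w$, and let $s$ be the recorded time. Then
\[
Y=\Psi_{s,\D}(y+\e c(y)z),\qquad y=\Psi_{0,s}(x).
\]
Since $\nabla_xb$ and $\nabla c$ are bounded, Gronwall's inequality gives $\nabla\Psi_{s,t}=\mathrm{Id}+O(\D+V)$ on all of $\R^d$. For $|x|\le R$ it also gives $y=x+O(\D+V)$ and $\Psi_{0,\D}(x)-\phi(x,\th)=O(\e V)$. The assertions up to \eqref{Y0} follow from
\[
\nabla_zY=\e\,\nabla\Psi_{s,\D}(y+\e c(y)z)\,c(y).
\]
If $\e|z|\le2R$, the path stays in a fixed compact set and within $O(\D+V+\e|z|)$ of $x$. The variational equation in $\th$ then gives \eqref{Yth}. On that compact set the second derivatives of $b$ and $c$ are bounded, so $\e^{-1}\nabla_zY$ is Lipschitz in $(\th,\e z)$. Its inverse is bounded, which proves the assertion about the determinant.
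\end{proof}

\begin{lemma}\label{lem:noise}
There is a positive sequence $a_n\to0$ such that, for every $r\ge\underline r_n:=r_n(1/n)$:
\begin{itemize}
\item[(i)] $F_n(yr)\le y^{a_n}F_n(r)$ for all $y\ge1$;
\item[(ii)] $\D\int_{|z|\le r}|z|\,\nu(\df z)\le2a_nr$;
\item[(iii)] $\E[\min(1,r/g_k);\,J_k>r]\le Ca_nF_n(r)$.
\end{itemize}
Moreover, $r_n(4n/5)=O(n^{-A})$ for every $A>0$.
\end{lemma}
\begin{proof}
Given $\eta\in(0,1/2)$, choose $r_0$ such that $\la(r_0)\ge e$ and $\bar\kappa\le\eta\la/\log\la$ on $(0,r_0]$. Since $-\rho\la'(\rho)\le\bar\kappa(\rho)$ almost everywhere,
\[
\la(\rho)\le\la(r)(r/\rho)^\eta\qquad(0<\rho\le r\le r_0).
\]
As $\la(r_n(4n/5))=n\log(5/4)$ and $\eta$ is arbitrary, this proves the last assertion.

Next, $\la(\underline r_n)=2n\log n$, and $x/\log x$ increases for $x\ge e$. For large $n$ we therefore have $\bar\kappa(\rho)\le2\eta n$ when $\rho\ge\underline r_n$, and $\bar\kappa(\rho)\le2\eta n(\underline r_n/\rho)^{1/2}$ when $\rho<\underline r_n$. Thus, for some $a_n\to0$,
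\begin{equation}\label{kappa}
\bar\kappa(\rho)\le na_n\max\{1,(\underline r_n/\rho)^{1/2}\}\qquad(\rho>0).
\end{equation}
Integration gives (i) and (ii).

Put $s=s(w):=\max(r,J(w))$. By (i), once $a_n\le1/4$,
\begin{equation}\label{root}
\int\sqrt{r/s}\ \mu(\df w)=\frac\D2\int_1^\infty F_n(yr)\,y^{-3/2}\,\df y\le2\D F_n(r).
\end{equation}
By \eqref{mecke} and \eqref{kappa}, the left side of (iii) is at most
\[
na_n\int\mu(\df w)\int_s^\infty\sqrt{\frac r{\rho-s}}\,\frac{\df\rho}\rho\le Cna_n\int\sqrt{r/s}\ \mu(\df w).
\]
Now use \eqref{root}.
\end{proof}

The next lemma shows that cancellation between jumps is negligible, even in comparison with the rare event that all jumps are small. Define
\[
T(r):=\{k:J_k\le r\},\qquad U(r):=\{k:|\xi_k|\le r\}.
\]

\begin{lemma}\label{lem:cancel}
Fix $y>0$. For all $r\ge\underline r_n$, on $\{|x_{k-1}|\le R\}$,
\[
\P\big(V_k\le v_n,\ k\in U(yr)\triangle T(r)\,\big|\,\F_{t_{k-1}}\big)\le C_y\,a_nF_n(r).
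\]
\end{lemma}
\begin{proof}
On $\{V_k\le v_n\}$, \eqref{Y0} gives $|\xi_k|\le C(J_k+V_k)$. Given $J_k\le r$, the mean of $J_k+V_k$ is at most $2a_nr$. Markov's inequality therefore handles the event $k\in T(r)\setminus U(yr)$.

For $k\in U(yr)\setminus T(r)$, use \eqref{mecke} with $z=\rho\zeta$. Fix $w$ and $\zeta$. By Lemma \ref{lem:flow}, the values of $\rho$ with $|\xi_k|\le yr$ form a set of diameter at most $Cyr$. Only those exceeding $s=\max(r,J(w))$ contribute. The probability is thus at most $Cy\,na_n\int(r/s)\,\mu(\df w)$, and \eqref{root} completes the proof.
\end{proof}

\begin{lemma}\label{lem:levels}
Fix an integer $B\ge1$, $\eta\in(0,1/4)$ and $\alpha>0$. Put $A_i:=\{k:(i-1)/B\le t_{k-1}<i/B\}$. For every sufficiently large $K$, the following holds with probability at least $1-\alpha$ for large $n$: every $M\ge0$ with $|U(M)|\ge K$ satisfies
\begin{equation}\label{levels}
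|U(\eta M)\cap A_i|\ge(1-\eta)|U(M)|/B,\qquad i=1,\dots,B.
\end{equation}
Also, $|U(\eta r_n(u_n))|/u_n\to1$ in probability whenever $u_n\to\infty$ and $u_n<n$.
\end{lemma}
\begin{proof}
Let $1\le u<n$, $r=r_n(u)$ and $y\in\{\eta,1\}$. The count $|T(r)\cap A_i|$ is binomial with mean $(1+O(1/n))u/B$. On $\cE$, Lemma \ref{lem:cancel} bounds $|U(yr)\triangle T(r)|$ by a sum of adapted indicators whose conditional means sum to at most $Ca_nu$. The martingale part of that sum has variance at most $Ca_nu$. For fixed $s>0$, Chebyshev's inequality gives
\begin{equation}\label{cheb}
\P\Big(\cE\cap\Big\{\big||U(yr)\cap A_i|-u/B\big|>su/B\Big\}\Big)\le C/u ,
\end{equation}
with $C$ independent of $u$. This proves the last assertion.

Take $s=\eta/3$. Put $u^{(j)}=n(1+s)^{-j}$ for $0\le j\le j_n$, where $j_n$ is the last index with $u^{(j)}\ge K/4$. Put $r^{(0)}=\infty$ and $r^{(j)}=r_n(u^{(j)})$ for $j\ge1$. The bounds \eqref{cheb} at these levels sum to at most $C/K$.

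On $\cE$ and outside the exceptional events, $|U(r^{(j_n)})|<K$. Hence $|U(M)|\ge K$ implies $r^{(j+1)}<M\le r^{(j)}$ for some $j<j_n$, and then
\[
|U(\eta M)\cap A_i|\ge\frac{(1-s)u^{(j+1)}}B\ge\frac{1-s}{(1+s)^2}\,\frac{|U(M)|}B\ge(1-\eta)\frac{|U(M)|}B .\qedhere
\]
\end{proof}

Order the intervals so that $J_{k_1}<J_{k_2}<\cdots<J_{k_n}$, and put $\zeta_j:=Z_{k_j}/J_{k_j}$.

\begin{lemma}\label{lem:extreme}
Fix $K\ge1$ and $u>0$, and let $j\le K$.
\begin{itemize}
\item[(i)] We have $\P(J_{k_j}\le r_n(u))\to\P(N_u\ge j)$. In probability, $J_{k_j}/J_{k_{j+1}}\to0$ and $|\log(J_{k_j}/r_n(u))|\to\infty$.
\item[(ii)] We have $V_{k_j}=o_p(J_{k_j})$ and $\xi_{k_j}=J_{k_j}\{c(x_{k_j-1})\zeta_j+o_p(1)\}$. With probability tending to one, $|\xi_{k_1}|<\dots<|\xi_{k_K}|<|\xi_k|$ for all other $k$.
\item[(iii)] Both $r_n(u)\sum_{k\notin T(r_n(u))}g_k^{-1}$ and $J_{k_K}\sum_{i>K}g_{k_i}^{-1}$ tend to zero in probability.
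\item[(iv)] The three vectors $(nF_n(J_{k_j}))_j$, $(x_{k_j-1})_j$ and $(\zeta_j)_j$ are tight, and the second converges in law to $(X^*_{\tau_j})_j$. Under Q2 with $d\ge2$, in every joint limit law each $\zeta_j$ is absolutely continuous on the sphere given the second vector. Under Q3 the vectors converge jointly to independent limits, and the limit of $\zeta_j$ has density proportional to $h$.
\end{itemize}
\end{lemma}
\begin{proof}
The variables $F_n(J_k)$ are independent and uniform. Thus $(nF_n(J_{k_j}))_j$ converges to the first points of a unit Poisson process, and $\P(J_{k_1}\ge\underline r_n)\to1$. The limit points are distinct and differ from $u$ almost surely. Now (i) follows from Lemma \ref{lem:noise}(i). This convergence has a further consequence: with probability arbitrarily close to one, a fixed finite grid of values $u'$ places some $r_n(u')$ in each gap $(J_{k_j},J_{k_{j+1}})$, $j\le K$.

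Given $J_k\ge\underline r_n$, the other jumps of the interval form a Poisson process restricted to $|z|<J_k$. Hence the conditional mean of $V_k$ is at most $2a_nJ_k$. Together with \eqref{Y0}, this gives the first part of (ii). For each fixed $u'$, summing Lemma \ref{lem:cancel} over $k$ shows that $U(r_n(u'))=T(r_n(u'))$ with probability tending to one. Applying this on the grid gives the ordering in (ii).

By Lemma \ref{lem:noise}(iii), with $r=r_n(u)$, the sum $\sum_{k\notin T(r)}\min(1,r/g_k)$ has mean at most $Ca_nu$. This proves the first part of (iii), and the grid gives the second.

For (iv), fix $\eta>0$ and construct $(k_j,Z_{k_j})_{j\le K}$ from the jumps of norm at most $\eta$ alone. The selected indices form a uniform sample, independent of the finitely many larger jumps. With probability tending to one their intervals contain none of those jumps, and then the construction agrees with the original one. The limit equation driven by the larger jumps alone is independent of this construction, and its solution converges uniformly to $X^*$ as $\eta\to0$. Hence $X^*$ is asymptotically independent of $(t_{k_j},nF_n(J_{k_j}),\zeta_j)_j$.

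By exchangeability, $(k_j)_j$ is a uniform sample independent of $(J_{k_j},\zeta_j)_j$. Also $X\to X^*$ uniformly, and $X^*$ is almost surely continuous at each $\tau_j$. Finally, when $f$ exists, the directions are conditionally independent given the sizes, with densities proportional to $\zeta\mapsto f(J_{k_j}\zeta)$. Under Q2 with $d\ge2$, chaining around the sphere bounds these densities uniformly for $J_{k_j}\le1$. Under Q3 they converge uniformly to the normalized $h$ as $J_{k_j}\to0$. This proves (iv).
\end{proof}

\begin{lemma}\label{lem:weights}
In \eqref{weights}, let $\cN$ be the orthogonal complement of the range of $\HH$. Each $e_l$ vanishes on that range and restricts to an isomorphism $\cN\to\R^d$. The number $D_l|\det(e_l|_{\cN})|$ does not depend on $l$. In particular, for $d=1$, $\omega_l$ is proportional to $h(\operatorname{sign}e_l)$.

Let $l_*$ be uniform on $\{0,\dots,q\}$ and independent of $\zeta$. For fixed $\HH$, given the direction of the projection of $\iota_{l_*}\zeta$ onto $\cN$, the conditional law of $l_*$ is $(\omega_l(\HH,\iota_{l_*}\zeta))_l$.
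\end{lemma}
\begin{proof}
We have $e_l(\HH v)=0$ and $e_l(\iota_la)=a$. Thus $(e_l|_{\cN})^{-1}a$ is the projection of $\iota_la$ onto $\cN$. The map $(v,a)\mapsto\HH v+\iota_la$ has absolute determinant $D_l$. Splitting its target orthogonally shows that this equals $\det(\HH^\top\HH)^{1/2}/|\det(e_l|_{\cN})|$. This proves the first part.

In polar coordinates, $h(z)\,\df z=(\df\rho/\rho)\,h(\zeta)\,\df\zeta$. Since $\df\rho/\rho$ is scale invariant, a linear image of this measure has the same product form, and its angular part is the image of $h(\zeta)\,\df\zeta$ under the induced map of directions. The image under $(e_l|_{\cN})^{-1}$ has density $h(e_l(y))|\det(e_l|_{\cN})|$. So, given $l_*=l$, the projected direction has density $h(e_l(y))/D_l$ times a constant independent of $l$. Bayes' formula completes the proof.
\end{proof}

\subsection{Preliminaries for the lower bounds}

Assume Q2. Fix $u>0$, and put $r=r_n(u)$ and $\delta=\delta_n(u)$. Draw $\th$ uniformly from $\Theta_n$, independently of $Q$, and write $\bP$ for the joint law. Lemma \ref{lem:extreme} remains valid under $\bP$. For an arbitrary sequence of nonrandomized estimators put
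\[
\cA:=\{|\wt\th-\th|\le\delta\},\qquad N:=|T(r)|.
\]
Then $N$ converges in law to $N_u$. Randomization cannot increase a Bayes success probability, so $\cM_n(u)\le\sup_{\wt\th}\bP(\cA)$.

We use $(\th,\mathbf x,\mathbf w)$ as coordinates, where $\mathbf x=(x_k)_k$ is the data and $\mathbf w=(w_k)_k$. Let $z_k(\th,w)$ solve $Y(x_{k-1},\th,w,z)=x_k$. By \eqref{mecke} and a triangular change of variables, the restriction of $\bP$ to $\{\max_kV_k\le v_n\}$ has density
\[
L=\frac{\I_{\Theta_n}(\th)}{\operatorname{vol}(\Theta_n)}\prod_{k=1}^nL_k,\qquad
L_k=\frac{f(z_k)\,\I_{\{|z_k|>J(w_k)\}}}{|\det\nabla_zY(x_{k-1},\th,w_k,z_k)|},
\]
with respect to $\df\th\,\df\mathbf x\,\mu^{\otimes n}(\df\mathbf w)$. Here $z_k=z_k(\th,w_k)$. We regard $J_k=|z_k|$, $N$ and $k_j$ as functions of these coordinates.

Put $\wt z_k(\th):=c(x_{k-1})^{-1}\chi_k(\th)/\e$, which does not depend on $\mathbf w$. For $\th\in\Theta_n$, Lemma \ref{lem:flow} gives, within its stated ranges,
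\begin{align}
\nabla_\th(n\e z_k)&=-H(x_{k-1})+O(\D+V(w)+\e|z_k|),\label{dz}\\
\nabla_\th(n\e\wt z_k)&=-H(x_{k-1})+O(\D),\label{dzt}\\
\wt z_k(\th)&=z_k(\th,w)+O(V(w))+o(|z_k(\th,w)|).\label{zz}
\end{align}
If $|z_k|\le R$ at one point of $\Theta_n$, then \eqref{dz} shows that $\e z_k$ varies by $O(n^{-2})$ over $\Theta_n$. If $z_k=o(1)$ at one point, the remainder in \eqref{dz} is therefore $o(1)$ throughout $\Theta_n$.

We shall use two facts. All error terms in them, and in their applications, are uniform on the events considered.
\begin{description}
\item[(F1)] Take a point of $\cE$ with $L>0$, an index set $S$, and $\rho\le n^{-4}$ with $\sum_{k\notin S}\rho/g_k=o(1)$. Move $\th$ within $\Theta_n$ by $O(n\e\rho)$. Each $z_k$ then moves by $O(\rho)$, and each determinant in $L$ changes by a factor $1+O(n\rho)$. For $k\notin S$ the indicator remains equal to one. By Q2 and $|z_k|\ge g_k$, the product $\prod_{k\notin S}L_k$ is multiplied by at least
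\[
1-C\sum_{k\notin S}\rho/g_k-Cn^2\rho=1-o(1).
\]
\item[(F2)] Suppose that $\Xi:\Theta_n\to\R^p$ is $C^1$ with derivative $A+o(1)$, where $A$ is a constant matrix and $A,A^{-1}$ are bounded. Then $\Xi$ is injective and bi-Lipschitz, because $\Theta_n$ is convex. If $\th$ is at distance at least $n^{-2}$ from $\partial\Theta_n$, the contraction principle shows that every point within $O(n^{-3})$ of $\Xi(\th)$ lies in the image.
\end{description}
Let $\cE'$ be the part of $\cE\cap\{L>0\}$ on which $\th$ has at least that distance from the boundary. Then $\bP(\cE\setminus\cE')\to0$. For an index set $I$, write $\GG_I$ and $\HH_I$ for the stacks of $G(x_{k-1})$ and $H(x_{k-1})$ over $k\in I$.

\begin{lemma}\label{lem:few}
Under Q2, $\bP(\cA,\,N=0)\to0$. If A3 also holds, then $\bP(\cA,\,N<q)\to0$.
\end{lemma}
\begin{proof}
Put $I=T(r)$. Let $\cG$ be the part of $\cE'\cap\{N<q\}$ on which $\sum_{k\notin I}r/g_k\le\eta_n$ and all $d|I|$ singular values of $\HH_I$ are at least $\gamma$. Take $R$ large, $\gamma>0$ small, and $\eta_n\to0$ slowly. By Lemma \ref{lem:extreme} and A3, $\limsup\bP(\{N<q\}\setminus\cG)$ is then arbitrarily small. For $I=\emptyset$ the rank condition is void, so A3 is not needed for the first assertion.

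Fix $(\mathbf x,\mathbf w,I)$. Since $d|I|<p$, the kernel of $\HH_I$ is nontrivial. Let the rows of $P$ be an orthonormal basis of that kernel. By \eqref{dz}, (F2) applies to
\[
\Xi(\th):=\big((n\e z_k(\th,w_k))_{k\in I},\ P\th\big).
\]
Fix an integer $m$. For $j=1,\dots,m$, map each $\th$ in the section of $\cA\cap\cG\cap\{T(r)=I\}$ to the point $\th_j$ obtained by adding $3j\delta$ to the last coordinate of $\Xi$.

Each of these maps is injective and has Jacobian $1+o(1)$. It leaves $z_k$ unchanged for $k\in I$, so (F1) gives $L(\th_j)\ge(1-o(1))L(\th)$. It also preserves $T(r)=I$, because $|z_k|\ge r/\eta_n$ before the move for $k\notin I$.

On $\cA$, the last coordinate of $\Xi$ lies in an interval of length $2\delta$. The images for different $j$ are therefore disjoint, and so are those for different $I$. Integrating gives
\[
m(1-o(1))\,\bP(\cA\cap\cG)\le1 .
\]
Since $m$ is arbitrary, the lemma follows.
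\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

The bound on $\cM_n(u)$ follows from Lemma \ref{lem:few} and $\bP(N\ge1)\to1-e^{-u}$. We turn to the estimator.

Put $v:=(\th-\vt)/(n\e)$ and $\psi_k(\th):=\xi_k-\chi_k(\th)/\e$. On $\cE$, Lemma \ref{lem:flow} gives
\begin{equation}\label{psi}
\psi_k(\th)=\{\overline G(x_{k-1},\vt,\th)+O(\D)\}v,\qquad
\overline G(x,\vt,\th):=\int_0^1\nabla_\th b(x,\vt+s(\th-\vt))\,\df s .
\end{equation}
In particular, $|\psi_k(\th)|\le C|v|$.

Let $\mathcal K$ be the compact set of pairs $(\th,a)$ with $\th\in\Theta$, $|a|=1$ and $\th-\th_0=|\th-\th_0|a$. By A2, the continuous function $\int_0^1|\overline G(X_t^*,\th_0,\th)a|^2\,\df t$ is almost surely positive on $\mathcal K$. The pairs $(\th,v/|v|)$ lie uniformly within $o(1)$ of $\mathcal K$. Since $X^*$ is c\`adl\`ag, the lower Riemann sums of this integral converge uniformly in $(\th,a)$.

Given $\alpha>0$, we can therefore choose $R$, $B$ and $\gamma>0$ such that, with probability at least $1-\alpha$ for large $n$, the event $\cE$ holds and
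\begin{equation}\label{gram}
\frac1B\sum_{i=1}^B\min_{k\in A_i}|\psi_k(\th)|^2\ge\gamma|v|^2\qquad\text{for all }\th\in\Theta .
\end{equation}
Choose $\eta\in(0,1/4)$ small, depending on $C$ and $\gamma$. Then choose $K\ge\max(4B,q+1)$ as in Lemma \ref{lem:levels}. We work on the event where $\cE$, \eqref{gram} and \eqref{levels} hold. It has probability at least $1-2\alpha$.

Call a set $S$ \emph{regular} if $|S|\ge K$ and
\[
S\supset\{k:|\xi_k|<M/2\},\qquad\text{where }M=M(S):=\max_{k\in S}|\xi_k| .
\]
The set $S_n$ is regular. We show that deletion preserves regularity down to size $K$, provided that $\vt$ belongs to the domain of minimization.

Let $S$ be regular and put $m'=|U(M)|$, so that $U(\eta M)\subset S\subset U(M)$. Let $S'$ be $S$ itself, or $S$ with one element removed. By \eqref{levels},
\[
|S'\cap A_i|\ge\frac{m'}{2B}\quad(1\le i\le B),\qquad \sum_{k\in S'}|\xi_k|\le2\eta Mm' .
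\]
At $\th=\wh\th_{S'}$, the inequality $\Phi_{S'}(\th)\le\Phi_{S'}(\vt)$ and \eqref{gram} give
\[
\frac{\gamma m'}2|v|^2\le\sum_{k\in S'}|\psi_k|^2\le2\sum_{k\in S'}|\xi_k||\psi_k|\le4C\eta Mm'|v| .
\]
For sufficiently small $\eta$ it follows that
\begin{equation}\label{fit}
|\wh\th_{S'}-\vt|\le n\e M,\qquad\max_k|\psi_k(\wh\th_{S'})|\le M/4 .
\end{equation}

Let $k$ be the index deleted by \eqref{alg}, and let $k^*\in S$ satisfy $|\xi_{k^*}|=M$. Then
\[
|\chi_k(\wh\th_{S\setminus\{k\}})|^2\ge\Phi(S)-\Phi(S\setminus\{k\})\ge\Phi(S)-\Phi(S\setminus\{k^*\})\ge|\chi_{k^*}(\wh\th_S)|^2 .
\]
By \eqref{fit}, $|\xi_k|+M/4\ge3M/4$. Thus $|\xi_k|\ge M/2$, and $S\setminus\{k\}$ is regular if its size is at least $K$.

A regular set $S_m$ satisfies $|U(\eta M)|\le m$. If $m\to\infty$ and $m\le n'$, Lemma \ref{lem:levels} gives $|U(\eta r_n(3m/2))|>m$ with probability tending to one. Then $M\le r_n(3m/2)$, and \eqref{fit} gives
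\begin{equation}\label{upper}
|\wh\th^{(m)}-\vt|\le\delta_n(3m/2).
\end{equation}

Apply this first to $m=n'$, up to which point the domain is $\Theta$. By the last assertion of Lemma \ref{lem:noise}, $|\wh\th^{(n')}-\vt|\le n^{-2}$. Hence $\vt\in\wh\Theta$. Moreover, $\wh\th^{(n')}$ also minimizes $\Phi_{S_{n'}}$ over $\wh\Theta$. The induction therefore continues with the domain $\wh\Theta$ down to $S_K$. This proves \eqref{upper} for the given sequence $m$, with probability at least $1-2\alpha-o(1)$. Since $\alpha$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm2}}

Take $\alpha$ and $K$ as in the preceding proof. By Lemma \ref{lem:extreme}(i)--(ii), with probability tending to one, every $|\xi_{k_j}|$ with $j\le K$ is less than half of every other $|\xi_k|$. Then $\{k_1,\dots,k_K\}$ is the only possible regular set of size $K$. Hence
\[
\P(S_K=\{k_1,\dots,k_K\})\ge1-2\alpha-o(1).
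\]

Let $I\subset\{k_1,\dots,k_K\}$ be specified by a fixed set of ranks, with $|I|\ge q$. Let $i$ be its element of highest rank, and write $\xi_I$, $\psi_I$ for the stacked vectors. Lemma \ref{lem:extreme} gives
\[
\xi_I=J_i\{y+o_p(1)\},\qquad y:=\iota_i\,c(x_{i-1})Z_i/J_i .
\]
By A3 and Lemma \ref{lem:extreme}(iv), the least singular value of $\GG_I$ is bounded away from zero in probability.

On $\wh\Theta$, the derivative of $\psi_I$ with respect to $v$ is $\GG_I+O_p(1/n)$. Since $|\psi_I(\wh\th_I)|\le2|\xi_I|$, we have $\wh v:=(\wh\th_I-\vt)/(n\e)=O_p(J_i)$. Thus $\wh\th_I$ is interior to $\wh\Theta$ with probability tending to one. If $P_I$ is the orthogonal projection onto the range of $\GG_I$, the normal equations yield
\begin{equation}\label{expansion}
\GG_I\wh v=J_i\{P_Iy+o_p(1)\},\qquad \Phi(I)^{1/2}=\e J_i\{|y-P_Iy|+o_p(1)\}.
\end{equation}

Suppose that $|I|\ge q+1$. In every limit law $\GG_{I\setminus\{i\}}$ has rank $p$, so $y$ is not in the range of $\GG_I$. Hence $|y-P_Iy|$ is bounded away from zero in probability. Now let $S_m=\{k_1,\dots,k_m\}$ with $q+2\le m\le K$. Deleting $k_m$ leaves $\Phi^{1/2}=O_p(\e J_{k_{m-1}})=o_p(\e J_{k_m})$. Deleting any other index leaves $\Phi^{1/2}$ of exact order $\e J_{k_m}$. So $k_m$ is deleted. Since $\alpha$ is arbitrary,
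\begin{equation}\label{found}
\P(S_{q+1}=\{k_1,\dots,k_{q+1}\})\to1 .
\end{equation}
It remains to analyze the last deletion, for which $|I|=q$.

\emph{Case $d\nmid p$.} Here $d\ge2$. In every limit law, consider the two subspaces
\[
\{a\in\R^d:\iota_ia\in\operatorname{range}\GG_I\},\qquad\{a\in\R^d:\iota_ia\perp\operatorname{range}\GG_I\}.
\]
The first is a linear image of $\ker\GG_{I\setminus\{i\}}$, so its dimension is at most $p-(q-1)d<d$. The second is proper because the $i$th block of $\GG_I$ is nonzero. By Lemma \ref{lem:extreme}(iv), the nonzero block of $y$ almost surely avoids both. Thus $|y-P_Iy|$ and $|P_Iy|$ are bounded away from zero in probability. By \eqref{expansion}, $k_{q+1}$ is deleted with probability tending to one, and the final error has exact order $n\e J_{k_q}$.

\emph{Case $d\mid p$.} The Jacobian in the normal equations is square and invertible. Therefore $P_I=\mathrm{Id}$ and $\Phi(I)=0$ for every $q$-element subset of $S_{q+1}$, with probability tending to one. The tie rule deletes the largest index. By exchangeability, the largest of $k_1,\dots,k_{q+1}$ is $k_{q+1}$ with probability $1/(q+1)$, independently of the ordered sizes. By \eqref{expansion}, the error has exact order $n\e J_{k_q}$ in that event, and $n\e J_{k_{q+1}}$ otherwise.

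By Lemma \ref{lem:extreme}(i), factors bounded away from zero and infinity in probability do not affect the comparison with $\delta_n(u)$. In both cases the required probability therefore tends to
\[
\pi_0\P(N_u\ge q)+(1-\pi_0)\P(N_u\ge q+1)=\Pi_{\pi_0}(u).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm3}}

If $d\nmid p$, Lemma \ref{lem:few} gives $\limsup\cM_n(u)\le\P(N_u\ge q)=\Pi_1(u)$, and Theorem \ref{thm2} attains this bound. From now on let $p=qd$. The assertion for symmetric $h$ and $d=1$ follows from Lemma \ref{lem:weights}, since all the weights are then equal.

To prove $\limsup\cM_n(u)\le\Pi_{\pi_*}(u)$, by Lemma \ref{lem:few} it suffices to show that
\begin{equation}\label{goal}
\limsup_n\bP(\cA,\,N=q)\le\pi_*\P(N_u=q).
\end{equation}
Steps 1--3 do this by exchanging the noise of two intervals while keeping the data fixed. Step 4 proves attainment.

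\medskip
\emph{Step 1: a good event.} Put
\[
S:=\{k_1,\dots,k_{q+1}\},\qquad i:=k_{q+1},\qquad\rho:=J_i,\qquad y:=\iota_iz_i .
\]
Label the blocks in \eqref{weights} by $S$, and write $\omega_l=\omega_l(\HH_S,y)$ and $\bar\omega=\max_l\omega_l$. Let $\cG$ be the part of $\cE'\cap\{N=q\}$ on which
\begin{gather*}
\rho\le n^{-4},\qquad r\le\eta_n\rho,\qquad\max_{k\in S}V_k\le\eta_n\rho,\qquad\sum_{k\notin S}\rho/g_k\le\eta_n,\\
\min_{l\in S}D_l\ge\gamma,\qquad h(z_i/\rho)\ge\gamma .
\end{gather*}
By Lemmas \ref{lem:noise} and \ref{lem:extreme} and A3, suitable $R$, $\gamma>0$ and $\eta_n\to0$ make $\limsup\bP(\{N=q\}\setminus\cG)$ arbitrarily small. On $\cG$ we have $|e_l(y)|\asymp\rho$ for all $l$, the weight $\omega_i$ is bounded away from zero, and \eqref{zz} gives
\begin{equation}\label{ztS}
\wt z_S(\th)=y+o(\rho).
\end{equation}

For fixed $(\mathbf x,S)$, at most one value of $i$ occurs in $\cA\cap\cG$. Indeed, suppose that two points of this event have values $(\th,i,\rho)$ and $(\th'',i'',\rho'')$, with $i\ne i''$ and $\rho''\le\rho$. Both parameters are within $\delta$ of $\wt\th(\mathbf x)$, so \eqref{dzt} gives $\wt z_i(\th)-\wt z_i(\th'')=O(r)=o(\rho)$. But \eqref{ztS} gives $|\wt z_i(\th)|=(1+o(1))\rho$ and $\wt z_i(\th'')=o(\rho)$, a contradiction.

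\medskip
\emph{Step 2: the exchange.} Take a point of $\cG$ and $l\in S\setminus\{i\}$. Obtain $\mathbf w'$ by interchanging $w_i$ and $w_l$. This preserves $\mu^{\otimes n}$. Define $\th'$ by
\[
z_k(\th',w_k)=z_k(\th,w_k)\quad(k\in S\setminus\{i,l\}),\qquad z_i(\th',w_l)=z_l(\th,w_l).
\]
By \eqref{zz} and \eqref{ztS}, $z_k(\th,w'_k)=O(\rho)$ for $k\in S$. By \eqref{dz}, the two maps
\[
(n\e z_k(\cdot,w_k))_{k\in S\setminus\{i\}},\qquad(n\e z_k(\cdot,w'_k))_{k\in S\setminus\{l\}}
\]
satisfy (F2), with absolute Jacobians $(1+o(1))D_i$ and $(1+o(1))D_l$. Hence $\th'\in\Theta_n$ exists and $|\th'-\th|=O(n\e\rho)$. The map $\th\mapsto\th'$ is injective, with absolute Jacobian $(1+o(1))D_i/D_l$.

By \eqref{dzt} and \eqref{ztS}, $\wt z_S(\th')$ equals $y+o(\rho)$ modulo the range of $\HH_S$. By \eqref{zz}, all its blocks except the $l$th are $o(\rho)$. Applying $e_l$ gives
\[
z_l':=z_l(\th',w_i)=e_l(y)+o(\rho).
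\]

We compare $L$ at the old and new points. The indicators for $k\in S\setminus\{l\}$ equal one by construction. The indicator for $l$ equals one because $|z_l'|\asymp\rho$ and $J(w_i)\le\eta_n\rho$. The numerators over $S$ are merely permuted, except that $f(z_i)$ is replaced by $f(z'_l)$. By Q3 and the uniform convergence theorem for slowly varying functions,
\[
\frac{f(z_l')}{f(z_i)}=\frac{h(e_l(y))}{h(e_i(y))}+o(1).
\]
The denominators over $S$ change by factors $1+o(1)$, by \eqref{Yz}. The factors outside $S$ are controlled by (F1). Including the Jacobian, we obtain
\begin{equation}\label{transport}
L(\th',\mathbf x,\mathbf w')\,\Big|\det\frac{\partial\th'}{\partial\th}\Big|\ge\Big(\frac{\omega_l}{\omega_i}-o(1)\Big)L(\th,\mathbf x,\mathbf w).
\end{equation}

At the new point, the values $|z_k|$ with $k\notin S$ are still much larger than $\rho$. So it has the same set $S$, it satisfies $N=q$, and now $k_{q+1}=l$. Its value of $\bar\omega$ differs from the old one by $o(1)$, because $\iota_lz'_l=y+o(\rho)$ modulo the range of $\HH_S$.

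\medskip
\emph{Step 3: integration.} Fix $(\mathbf x,S)$. Let $A$ be the corresponding section of $\cA\cap\cG$, on which $i$ is constant by Step 1. For $l\in S$, let $C_l$ be the section of $\{N=q,\ k_{q+1}=l,\ \max_kV_k\le v_n\}$ with this set $S$. The sets $C_l$ are disjoint.

Use \eqref{transport} for $l\ne i$, and the identity map for $l=i$. Integrating in $(\th,\mathbf w)$ gives
\[
\sum_{l\in S}\int_{C_l}\bar\omega L\ \ge\ \int_A\Big(\bar\omega\sum_{l\in S}\frac{\omega_l}{\omega_i}-o(1)\Big)L\ \ge\ (1-o(1))\int_AL ,
\]
since $\sum_l\omega_l=1$ and $\bar\omega\ge\omega_i$. Summing over $S$ and integrating over $\mathbf x$ gives
\[
\bP(\cA\cap\cG)\le\overline\E[\bar\omega;\,N=q]+o(1).
\]
The weights are continuous functions of $(\HH_S,z_i/\rho)$ at almost every limit point. By Lemma \ref{lem:extreme}(iv), the expectation tends to $\pi_*\P(N_u=q)$. This proves \eqref{goal}.

\medskip
\emph{Step 4: attainment.} Run \eqref{alg} until $S=S_{q+1}$, and compute
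\[
\wh\omega_l:=\omega_l\big(\HH_S,\wt z_S(\wh\th^{(q+1)})\big),\qquad l\in S.
\]
This uses $c$, $h$ and $\th_0$, as the definition of $\cM_n(u)$ permits. Fix $s\ge1$. Delete $l$ with probability $\wh\omega_l^{\,s}/\sum_j\wh\omega_j^{\,s}$, and use the LSE on the remaining set.

By \eqref{found}, \eqref{expansion} and \eqref{dzt}, the vector $\wt z_S(\wh\th^{(q+1)})$ equals $y+o_p(\rho)$ modulo the range of $\HH_S$. Hence $\wh\omega_l-\omega_l\to0$ in probability. By Lemma \ref{lem:extreme}(iv), the event that $k_{q+1}$ is deleted is asymptotically independent of $(nF_n(J_{k_j}))_{j\le q+1}$. Its limiting probability is
\[
\pi^{(s)}:=\E\bigg[\frac{\omega_0^s}{\sum_j\omega_j^s}\bigg]=\E\bigg[\frac{\sum_l\omega_l^{s+1}}{\sum_j\omega_j^s}\bigg],
\]
where the weights are now those in the definition of $\pi_*$. The second equality follows from exchangeability of $\tau_0,\dots,\tau_q$ and Lemma \ref{lem:weights}.

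As in the proof of Theorem \ref{thm2}, the success probability of this estimator tends to $\Pi_{\pi^{(s)}}(u)$ along every sequence $\vt_n\in\Theta_n$. Thus $\liminf\cM_n(u)\ge\Pi_{\pi^{(s)}}(u)$. By dominated convergence, $\pi^{(s)}\to\pi_*$ as $s\to\infty$. This completes the proof. \qed

\end{document}
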